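\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mux}{\mathrm{mux}}
\newcommand{\Eval}{\mathsf{Eval}}

\begin{document}
\title{ResNet Complexity is the Square Root of Circuit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functions a residual network (ResNet) can represent with small parameter complexity. The complexity is the sensitivity-weighted $\ell_1$ norm $R(\theta)$ of Jacot (2025), who related it to Boolean circuit size through upper and lower bounds that differ by at least a square. We close this gap. Every circuit of size $S$ on $n$ bits, whatever its depth, is computed by a ResNet with $R(\theta)\le \mathrm{poly}(n)S^{1/2+o(1)}$, and conversely a ResNet can be turned into a circuit of size about $R(\theta)^2$. If a function on a cube has H\"older exponent $\kappa$ and needs $\epsilon^{-\gamma}$ gates at accuracy $\epsilon$, then it needs complexity $\epsilon^{1-\omega}$ with exactly $\omega=\max\{\gamma/2,1/\kappa\}$. As a consequence, ResNets of minimal complexity learn circuits from a nearly optimal number of samples. The lower bounds require that each layer preserves the activation bounds appearing in $R$. This condition is not part of the original definition, and we settle that version too: without it, $R$ measures H\"older regularity alone.
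\end{abstract}

\section{Introduction}

The generalization of large neural networks is usually controlled through a norm of their weights \cite{bartlett2017,wei2019}. To know what such a network can learn, one has to know which functions are representable with a small norm. With one hidden layer, the answer is an explicit function space \cite{barron1993,bach2017}. Deep networks can run algorithms, so one hopes for a computational answer, namely that the cheap functions are those with small circuits.

Jacot \cite{jacot2025} proposed a complexity $R(\theta)$ for ResNets with this purpose, in which each connection is weighted by the size of its input and by its influence on the output. His sandwich bound has two halves, both up to arbitrarily small changes in the exponents. If $f$ is $\epsilon$-approximated with $R(\theta)\lesssim\epsilon^{1-\omega}$ for all $\epsilon$, then $f$ is $\frac1\omega$-H\"older and is $\epsilon$-approximated in $L_2$ by circuits of size $\epsilon^{-2\omega}$. Conversely, such ResNets exist if $f$ is $\frac1\omega$-H\"older and is uniformly approximated by circuits whose layer sizes satisfy $(\sum_\ell n_\ell^{2/3})^{3/2}\lesssim\epsilon^{-\omega}$.

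A round trip from circuits to ResNets and back therefore squares the size of a shallow circuit, and cubes that of a sequential one. Jacot leaves open whether the factor of two between the exponents is real. He suggests that it may be, because $R$ also constrains the regularity of the intermediate steps of a computation. To our knowledge the gap has not been narrowed since.

We prove that $2\omega$ is the correct exponent in both halves, for ordinary circuit size and in the uniform norm. The first half needs a condition on the activation bounds used in $R$. We state it in Section \ref{sec:setup}, and prove in Appendix \ref{app:literal} that it cannot be omitted.

\subsection{Sensitivity Scaling Analysis}

An informal count shows what has to be done. Suppose that a ResNet executes $N$ gates, one per layer, and that changing the value of any one gate moves the output by at most $s$. Its complexity is then $R\approx sN^{3/2}$.

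\textbf{Direct simulation:} For a general circuit of size $S$ we have $N=S$ and $s\approx1$, so $R\approx S^{3/2}$.

\textbf{Repetition:} Averaging $r$ copies gives $N=rS$ and $s\approx1/r$, which makes $R$ larger by $\sqrt r$.

To reach $R\approx\sqrt S$ we need $N\approx S$ and $s\approx1/S$ together. In other words, with almost no overhead, the computation has to withstand an adversary who corrupts almost as many gates as the original circuit contains.

Fault-tolerant circuits have a long history. Von Neumann \cite{vonneumann1956} handled random faults by repetition, and Spielman \cite{spielman1996} did so by computing on products of Reed--Solomon codes. G\'al and Szegedy \cite{gal1995} allowed an adversary to corrupt a fraction of each layer, and related this model to probabilistically checkable proofs \cite{babai1991}. Our adversary has no limit per layer, and can destroy a long stretch of a sequential computation. We therefore check and repeat work at a hierarchy of scales, in the spirit of \cite{gacs1986,schulman1992}.

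Two further difficulties come from the network. Its activations are continuous, so a check can end halfway between passing and failing, a phenomenon known in hardware as metastability \cite{marino1981}. And the sensitivity must be small in every state, including states far from any correct execution.

\section{Setup\label{sec:setup}}

Let $\sigma(y)=\max\{y,0\}$, and let $[y]=\sigma(y)-\sigma(y-1)$ be the clipping of $y$ to $[0,1]$. Logarithms are in base $2$. A ResNet on $[0,1]^d$ computes
\[
\alpha_0=W_{in}x,\qquad \alpha_\ell=\alpha_{\ell-1}+W_\ell\,\sigma(V_\ell\alpha_{\ell-1}),\qquad f_\theta(x)=W_{out}\alpha_L\in\mathbb R .
\]
To allow biases, a coordinate equal to $1$ is appended to $\alpha_\ell$ when it is multiplied by $V_{\ell+1}$ or $W_{out}$. The depth and all dimensions are unrestricted. We write $f_{>\ell}$ for the map from $\alpha_\ell$ to the output.

The complexity involves diagonal matrices $C_\ell\ge0$ and $D_\ell>0$, which bound the size and the influence of the activations.

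\begin{assumption}[Admissible bounds]\label{ass}
The boxes $\mathcal B_\ell=\{\alpha:|\alpha_i|\le C_{\ell,i}\text{ for all }i\}$ satisfy:
\begin{enumerate}
\item[(i)] $W_{in}$ maps $[0,1]^d$ into $\mathcal B_0$, and layer $\ell$ maps $\mathcal B_{\ell-1}$ into $\mathcal B_\ell$;
\item[(ii)] $|f_{>\ell}(\alpha)-f_{>\ell}(\alpha')|\le\|D_\ell(\alpha-\alpha')\|_2$ for all $\alpha,\alpha'\in\mathcal B_\ell$.
\end{enumerate}
\end{assumption}

Every ResNet has admissible bounds. Taking $|\cdot|$ and $\|\cdot\|_1$ entrywise, and giving the bias coordinate the entry $1$ in $C_\ell$, set
\[
r_0=\|D_0W_{in}\|_1,\qquad r_\ell=\big\|D_\ell|W_\ell||V_\ell|C_{\ell-1}\big\|_1,\qquad r_{L+1}=\|W_{out}C_L\|_1 ,
\]
\[
R(\theta)=\inf_{\text{admissible }C,D}\Big(\sum_{\ell=0}^{L+1}r_\ell^{2/3}\Big)^{3/2},\qquad
R(f,\epsilon)=\inf_{\|f_\theta-f\|_\infty\le\epsilon}R(\theta).
\]

\begin{rem}
This is the formula of \cite{jacot2025}, with one change. There, $C_\ell$ is the supremum of the activations over actual inputs, and (i) is not imposed. The analysis of compositions in that paper clamps perturbed activations to $\mathcal B_\ell$, which is harmless when (i) holds. Appendix \ref{app:literal} shows that without (i) every Boolean function has polynomial complexity, so that $R$ does not control circuit size at all.
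\end{rem}

\textbf{Circuits:} Circuits have gates of fan-in at most two. For $f:[0,1]^d\to\mathbb R$, let $S(f,\epsilon)$ be the least size of a circuit that reads binary digits of $x$ and returns a fixed-point number within $\epsilon$ of $f(x)$, for every $x$. For continuous $f$ we define
\[
\gamma(f)=\inf\{\gamma\ge0:S(f,\epsilon)=O(\epsilon^{-\gamma})\},\qquad
\omega(f)=\inf\{\omega\ge1:R(f,\epsilon)=O(\epsilon^{1-\omega})\},
\]
and we let $\kappa(f)\in[0,1]$ be the supremum of the H\"older exponents of $f$. We use $\inf\emptyset=1/0=\infty$.

\section{ResNets and Circuits\label{sec:main}}

Our main result is the following construction.

\begin{thm}\label{thm:construct}
If $\beta:\{0,1\}^n\to\{0,1\}$ has a circuit of size $S$, with $n,S\ge2$, then there is a ResNet with $f_\theta=\beta$ on $\{0,1\}^n$ and
\[
R(\theta)\le n^{O(1)}\,\sqrt S\;2^{O(\log^{2/3}S)} .
\]
\end{thm}

The converse is a uniform version of the pruning bound of \cite{jacot2025}.

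\begin{thm}\label{thm:prune}
Let $\mathcal X\subset[0,1]^d$ be $\{0,1\}^d$ or a dyadic grid, with points written using $n$ bits. For every ResNet and every $\epsilon>0$, there is a circuit of size
\[
\rho^2\,(n+\log\rho)^{O(1)},\qquad \rho=2+R(\theta)/\epsilon,
\]
that approximates $f_\theta$ within $\epsilon$ at every point of $\mathcal X$.
\end{thm}

Thus the square root in Theorem \ref{thm:construct} is the right order for each individual function, up to the stated factors. For real functions we obtain a tight sandwich bound.

\begin{thm}\label{thm:real}
Fix $d$, $\omega\ge1$ and $K\ge1$, on which the implied constants may depend. Let $f:[0,1]^d\to\mathbb R$, and let $\epsilon$ range over $(0,\frac14]$.
\begin{enumerate}
\item[(a)] If $|f|\le K$, $|f(x)-f(x')|\le K\|x-x'\|_\infty^{1/\omega}$ and $S(f,\epsilon)\le K\epsilon^{-2\omega}$ for all $\epsilon$, then $R(f,\epsilon)\le\epsilon^{1-\omega}\,2^{O(\log^{2/3}(1/\epsilon))}$.
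\item[(b)] If $R(f,\epsilon)\le K\epsilon^{1-\omega}$ for all $\epsilon$, then $f$ is $\frac1\omega$-H\"older with constant $O(1)$, and $S(f,\epsilon)\le\epsilon^{-2\omega}\log^{O(1)}(1/\epsilon)$.
\end{enumerate}
Consequently, every continuous $f$ satisfies
\[
\omega(f)=\max\Big\{\frac{\gamma(f)}2,\ \frac1{\kappa(f)}\Big\}.
\]
\end{thm}

\textbf{The threshold $\gamma=2$:} A Lipschitz function needs polynomially growing complexity if and only if $\gamma(f)>2$. This is the Harder than Monte Carlo regime of \cite{jacot2025}, in which circuit size defines an approximately convex function class. The earlier exponents only located the transition between $\gamma=\frac23$ and $\gamma=2$.

\textbf{No dependence on depth:} Theorem \ref{thm:construct} assumes nothing about the depth of the circuit or about its intermediate values. Likewise, the circuits in Theorem \ref{thm:real}(a) may be unrelated for different $\epsilon$. The only regularity that $R$ imposes is the H\"older continuity of $f$ itself.

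\textbf{The overhead:} The factor $2^{O(\log^{2/3}S)}$ is smaller than any power of $S$, so it is absorbed by the slack in the exponents of the sandwich bound. We do not know whether it can be made polylogarithmic.

\subsection{Auditing and Retrying\label{sec:method}}

We now introduce the objects used to prove Theorem \ref{thm:construct}.

\textbf{Programs:} A \emph{program} consists of input variables and a list of instructions $z_g\leftarrow\phi_g(z)$, the last of which is the output. Each
\[
\phi_g(z)=\sum_j a_j\,\sigma(\langle v_j,z\rangle+b_j)
\]
reads only earlier variables, and takes values in $[0,1]$ whenever they do. Its \emph{cost} is $c_g=1+\sum_j|a_j|(\|v_j\|_1+|b_j|)$, and inputs have cost $1$. The \emph{sensitivity} $s_g$ is the Lipschitz constant of the output as a function of $z_g\in[0,1]$ when all later instructions are executed. It is taken in the worst case over values in $[0,1]$ of the earlier variables and of the other inputs. The \emph{load} is $Q=\sum_g(s_gc_g)^{2/3}$, summed over inputs and instructions. With one layer per instruction, a program becomes a ResNet of complexity about $Q^{3/2}$.

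\textbf{Auditing:} Give each instruction a weight $w_g\ge0$. A \emph{run} is an arbitrary assignment of values in $[0,1]$ to all variables, and the \emph{deviation} of $g$ is $|z_g-\phi_g(z)|$. The \emph{defect} of the run and the \emph{price} of the weighted program are
\[
\Delta=\sum_g w_g\,|z_g-\phi_g(z)|,\qquad P=\sum_g(w_gc_g)^{2/3}.
\]
Suppose that the answer can be read off from every run with $\Delta\le1$. The residual stream retains all variables, so the network can measure $\Delta$ at the end and multiply the answer by $\sigma(1-\Delta)$. Whenever the answer could be wrong, this factor vanishes. Hence $s_g\le w_g$ in every state, and it remains to build a fault-tolerant program of price about $S^{1/3}$.

\textbf{Retrying:} We build evaluators $\Eval_j$ that receive an encoded description of a circuit with $k^j$ gates. The evaluator cuts the circuit into $k$ consecutive pieces and makes $2k$ calls to $\Eval_{j-1}$, each time on the first piece whose result does not pass a check. Up to $k$ calls may fail, so their weights can be divided by $k$. Checking a piece is a shallow computation even when evaluating it is sequential, and we can carry it out on codewords at price $k^{j/3+O(1)}$. This gives
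\begin{equation}\label{eq:rec}
P_j\le 2k\cdot k^{-2/3}P_{j-1}+k^{j/3+O(1)},
\end{equation}
which exceeds the target growth $k^{1/3}$ by only a factor of $2$ per level.

\section{Consequences for Learning}

\begin{cor}
Let $\beta:\{0,1\}^n\to\{0,1\}$ have a circuit of size $S$, and draw $N$ independent inputs from any distribution. With probability at least $1-\delta$ the following holds. If $f_\theta$ is within $\frac14$ of $\beta$ on the sample, and $R(\theta)$ is at most twice the infimum over such networks, then
\[
\Pr_x\Big[|f_\theta(x)-\beta(x)|\ge\tfrac12\Big]\le\frac{n^{O(1)}\,S\,2^{O(\log^{2/3}S)}+\log(1/\delta)}{N}.
\]
\end{cor}

\begin{proof}
By Theorems \ref{thm:construct} and \ref{thm:prune}, some circuit $A$ of size $S'=n^{O(1)}S\,2^{O(\log^{2/3}S)}$ is within $\frac1{10}$ of $f_\theta$ on $\{0,1\}^n$. The set $\{x:|A(x)-\beta(x)|>\frac38\}$ contains the event in the statement and contains no sample point. It is recognized by a circuit of size $O(S')$, so it is one of $2^{O(S'\log S')}$ sets. A set of probability $p$ is missed by the sample with probability at most $e^{-pN}$, and a union bound concludes, as in \cite{blumer1987}.
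\end{proof}

Circuits of size $S$ shatter $\Omega(\min\{S/n,2^n\})$ points, by table lookup. The linear dependence on $S$ is therefore optimal for any learner.

\section{Conclusion}

With invariant activation bounds, the least complexity of a ResNet computing a Boolean function is the square root of its circuit size, up to a factor $\mathrm{poly}(n)S^{o(1)}$. Minimizing $R$ is thus an Occam's razor for circuits that loses nothing in the exponent. Our results concern representation and sample size. They do not show that gradient descent finds networks of nearly minimal complexity, and the constants in the construction are large.

\appendix

\section{The definition without invariant boxes\label{app:literal}}

Let $R^\circ$ be defined like $R$, except that $C_{\ell,i}=\sup_x|\alpha_{\ell,i}(x)|$, condition (i) is dropped, and (ii) is required for all $\alpha,\alpha'$. This is the definition as written in \cite{jacot2025}. Requiring (ii) on a smaller set would only lower $R^\circ$.

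The following notation is used in both appendices. For $b\in\mathbb R^n$, let $\bar b$ be a nearest point of $\{0,1\}^n$, and put
\[
\iota(b)=\|b-\bar b\|_1,\qquad G_\beta(b)=\beta(\bar b)\,\sigma\big(1-8\iota(b)\big).
\]
The function $G_\beta$ extends $\beta$. It vanishes near the jumps of $\bar b$, so it is $8$-Lipschitz in each coordinate.

\begin{prop}
Every $\beta:\{0,1\}^n\to\{0,1\}$ is computed by a ResNet with $R^\circ(\theta)\le n^{O(1)}$. Every $\frac1\omega$-H\"older function on $[0,1]^d$ has $R^\circ(f,\epsilon)\le\epsilon^{1-\omega}\log^{O(1)}(1/\epsilon)$.
\end{prop}

Almost all Boolean functions need $\Omega(2^n/n)$ gates \cite{shannon1949}, so Theorem \ref{thm:prune} fails for $R^\circ$. The H\"older estimate in Theorem \ref{thm:real}(b) does not use invariance. The exponent associated with $R^\circ$ is therefore exactly $1/\kappa(f)$.

\begin{proof}
In this proof, variables take arbitrary real values and sensitivities are taken over all real states. Each instruction overwrites its own coordinate, as in Lemma \ref{lem:resnet} below but without the affine rescaling. An instruction contributes nothing to $R^\circ$ if its sensitivity is zero. It also contributes nothing if it has no bias and reads only variables that vanish on all actual inputs. We compute $G_\beta$ in three parts.

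\emph{The prover.} Let $\mathcal H_i$ be the set of Boolean functions of the first $i$ bits, for $0\le i\le n$. For $h\in\mathcal H_i$, let $h_0,h_1\in\mathcal H_{i-1}$ be obtained by fixing bit $i$. By any list of instructions, compute variables $\pi_h\in[0,1]$ that equal $h(\bar b)$ whenever $\iota(b)\le\frac14$. These are the long codes \cite{bellare1998} of the prefixes of $\bar b$.

\emph{The verifier.} Compute $\iota=\iota(b)$ and $b_i'=[2b_i-\frac12]$. With one instruction each, compute the uniform averages
\[
T_0=\E_{h\in\mathcal H_0}|\pi_h-h|,\qquad T_{i,c}=\E_{h\in\mathcal H_i}|\pi_h-\pi_{h_c}|,\qquad o=\E_{h\in\mathcal H_n}|\pi_h-\pi_{h\oplus\beta}| .
\]
Then compute
\[
e=[T_0]+\sum_{i=1}^n\Big(\sigma\big([T_{i,0}]-b_i'\big)+\sigma\big([T_{i,1}]-1+b_i'\big)\Big),\qquad a=\min\big\{[16e],[2-8\iota]\big\},
\]
and $\lambda_{i,1}=\min\{a,b_i'\}$, $\lambda_{i,0}=\min\{a,1-b_i'\}$. On an actual input, either $\iota>\frac14$ or $e=0$. Hence $a$ and all $\lambda_{i,c}$ vanish on actual inputs.

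\emph{The backup.} Using bias-free instructions, compute
\[
y=\sigma\Big(a-\min_{u\in\beta^{-1}(1)}\sum_i\lambda_{i,1-u_i}\Big),
\]
with $y=0$ if $\beta\equiv0$. These instructions are free, and $y$ is $1$-Lipschitz in each of its arguments. The output of the program is
\[
\min\Big\{y+\min\big\{1-a,[2o-\tfrac12]\big\},\ \sigma(1-8\iota)\Big\}.
\]

We claim that the output is $G_\beta(b)$ for \emph{arbitrary} real values of the $\pi_h$. This is clear if $\iota\ge\frac18$. Otherwise $b'=\bar b$, $a=[16e]$ and $y=a\beta(\bar b)$, which settles the case $a=1$. If $a<1$, then $T_0+\sum_iT_{i,\bar b_i}=e<\frac1{16}$. When $h$ is uniform in $\mathcal H_i$, the restriction $h_{\bar b_i}$ is uniform in $\mathcal H_{i-1}$. Induction on $i$ thus gives $\E_{h\in\mathcal H_n}|\pi_h-h(\bar b)|\le e$. So $|o-\beta(\bar b)|\le2e$ and $[2o-\frac12]=\beta(\bar b)$, and the claim follows.

The prover therefore has sensitivity zero. Apart from the prover and the backup there are $O(n)$ instructions, each of cost and sensitivity $n^{O(1)}$, and their values on actual inputs are $O(n)$. This proves the first statement.

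For the second, use these programs for $G_\beta$ in the proof of Theorem \ref{thm:real}(a), with rounded values of $f$ in place of circuit outputs. The sensitivity estimates there only compose globally Lipschitz maps, so they hold for all real states.
\end{proof}

\section{Proofs}

\subsection{Programs and auditing}

\begin{lem}\label{lem:resnet}
Let a program with $d$ inputs and load $Q$ compute $F$. For any $a,b\in\mathbb R$, some ResNet computes $aF+b$ on $[0,1]^d$ with $R(\theta)=O(|a|\sqrt d\,Q^{3/2}+|b|)$.
\end{lem}

\begin{proof}
Use $d$ coordinates for a copy of $x$, and one coordinate $\alpha_g=2z_g-1$ for each variable. Treat the inputs as instructions $z_i\leftarrow[x_i]$. The layer $\ell$ of instruction $g$ adds $-\sigma(\alpha_g)+\sigma(-\alpha_g)+2\phi_g-1$ to coordinate $g$, which overwrites it with a value in $[-1,1]$. So (i) holds with all $C_\ell=I$.

On the box, $f_{>\ell}$ is $\frac12|a|s_g$-Lipschitz in $\alpha_g$. It is piecewise linear, hence $K$-Lipschitz in the other coordinates for some $K>0$. So (ii) holds with any entry $D_{\ell,g}>|a|s_g$ and with all other entries equal to $2K$. The latter multiply zero rows of $W_\ell$, and in the infimum $r_\ell=O(|a|s_gc_g)$.

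The map $f_{>0}$ depends only on the copy of $x$. By Cauchy--Schwarz we may take any $D_{0,i}>|a|\sqrt d\,s_i$ on those coordinates, so $r_0\le|a|\sqrt d\,Q^{3/2}$ in the infimum. Finally $r_{L+1}\le|a|+|b|$, and $Q\ge1$ because the output has sensitivity $1$.
\end{proof}

\begin{lem}\label{lem:audit}
Consider a weighted program with inputs $b\in[0,1]^n$ and price $P$, and one further instruction $\phi_o$ of cost $c_o$. Suppose that $\phi_o(z)=\beta(\bar b)$ in every run with $\Delta\le1$ and $\iota(b)\le\frac18$. Then $G_\beta$ is computed by a program of load $O(P+n+c_o)$.
\end{lem}

\begin{proof}
Let $A=8n+\sum_gw_g$. Append $o\leftarrow\phi_o(z)$, then $z_g'\leftarrow\phi_g(z)$ for each original instruction $g$, then
\[
e\leftarrow\frac1A\Big(\sum_gw_g|z_g-z_g'|+8\iota(b)\Big),
\]
and output $\sigma(o-Ae)$. The variables $o$, $z_g'$ and $e$ have sensitivities at most $1$, $w_g$ and $A$. The instruction $e$ has cost $O(1)$ and the output has cost $O(A)$.

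Take any run of the original program and execute the appended instructions. The output is $\sigma(o-\Delta-8\iota)$. It vanishes if $\Delta+8\iota\ge1$, and otherwise $o=\beta(\bar b)$. In both cases it equals
\[
\beta(\bar b)\,\sigma\big(1-\Delta-8\iota(b)\big).
\]
Now fix the variables before an original instruction $g$, vary $z_g$, and execute all later instructions. The earlier deviations are constant and the later ones are zero, so $\Delta$ is $w_g$-Lipschitz in $z_g$. Hence $s_g\le w_g$. When all instructions are executed the output is $G_\beta(b)$, so the inputs have sensitivity at most $8$. Since $c_g\ge1$, we have $A^{2/3}\le P+(8n)^{2/3}$, and the bound on the load follows.
\end{proof}

\subsection{Computing on codewords}

We may assume that $S$ exceeds a large absolute constant and that all Boolean gates are NAND gates. Put
\[
k=2^{\lceil\log^{2/3}S\rceil},\qquad m=\lceil\log_kS\rceil,\qquad q=8k .
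\]
Then $S\le k^m\le kS$ and $2^{m^2}\le k^{O(1)}$, and the fixed powers of $\log S$ that occur below are at most $\sqrt k$. Throughout, $1\le t\le m+1$ and all implied constants are absolute. We use three tolerances
\[
\eta=8^{-m-3},\qquad\tau=k^{-c_1},\qquad\zeta=k^{-c_2},\qquad \zeta\le\tau\le\eta/2,
\]
where the absolute constants $c_1,c_2$ are chosen in Lemma \ref{lem:check}.

Small Boolean circuits have to accept inputs that are not Boolean. A \emph{rounding} of a real vector is a Boolean vector that equals $0$ where the entry is at most $\frac14$ and $1$ where it is at least $\frac34$. A group of instructions is \emph{broken} in a run if one of them has deviation above $\frac18$.

\begin{lem}\label{lem:block}
For a Boolean circuit $K$ with $p$ nodes, inputs included, there is a \emph{block} of $p^{O(1)}$ instructions, each of cost $O(p)$, with the following property. If the block is not broken and $K$ takes the same value on all roundings of its inputs, then for each output instruction $g$, $\phi_g(z)$ is exactly the corresponding bit of that value.
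\end{lem}

\begin{proof}
Make $8p$ copies of $K$. Copy $i\in\{0,\dots,8p-1\}$ first applies $y\mapsto[16p(y-\frac14)-i]$ to each input. It implements NAND by $[\frac72-2y-2y']$, which is exact when $y,y'$ are within $\frac18$ of bits.

The input ramps are non-Boolean on disjoint subintervals of $(\frac14,\frac34)$. Hence all but at most $p$ copies start within $\frac18$ of a rounding, and these copies end within $\frac18$ of the correct output. For each output bit, the average $y$ over the copies is within $\frac14$ of that bit. The output instruction is $[2y-\frac12]$.
\end{proof}

Let $\F$ be the field with $q$ elements, and $H\subset\F$ an additive subgroup of size $k$. A \emph{message} is a function $u:H^t\to\F$. A bit string is viewed as a message by padding it with zeros. The \emph{codeword} $\Enc(u):\F^t\to\F$ is the polynomial of degree less than $k$ in each variable that extends $u$. Distinct codewords differ on at least a fraction $(7/8)^t$ of the positions.

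We write each symbol as $\log q$ bits in a fixed $\F_2$-basis. A \emph{bundle of dimension $t$} is an array $Z$ of $q^t\log q$ variables, one for each bit, and distances are measured in the norm
\[
\|Z\|=q^{-t}\sum_{x\in\F^t}\sum_i|Z_{x,i}| .
\]
A \emph{module} is a weighted list of instructions acting on bundles. It \emph{computes} a map $K$ if, in every run with $\Delta\le1$ whose input bundles are within $2\eta$ of $\Enc(u_1),\Enc(u_2),\dots$, the output bundle is within $\zeta$ of $\Enc(K(u_1,u_2,\dots))$. Modules can be composed, and their prices add.

The next lemma adapts the scheme of \cite{spielman1996} to adversarial, real-valued faults. It uses two classical facts.
\begin{itemize}
\item A polynomial of degree less than $2k$ can be recovered from its $q=8k$ values, of which at most $q/4$ are wrong, by a circuit of size $q^{O(1)}$ \cite{gemmell1992}.
\item Every permutation of $\F_2^r$ is a product of $2r-1$ permutations, each of which exchanges some of the pairs $\{x,x+e\}$ for a single vector $e$ \cite{benes1965}.
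\end{itemize}

\begin{lem}\label{lem:shallow}
Let $K$ be a Boolean circuit with at most $k^{t-1/2}$ nodes and depth at most $k$. Suppose that it has at most $k$ input strings and one output string, each held in a bundle of dimension $t$ or $t-1$. Then $K$ is computed by a module of price $k^{t/3+O(1)}$. The inputs may be arbitrary messages, in which case nonzero symbols are read as $1$ and the padding is ignored.
\end{lem}

\begin{proof}
\emph{Sums and products.} We first compute the pointwise sum or product of two messages of dimension $t$. Pass $0$ applies the operation at each position of $\F^t$, with one block per position. On exact codewords this gives a polynomial of degree less than $2k$ in each variable. For $i=1,\dots,t$, pass $i$ has one block for each line in direction $i$. The block decodes the line and reduces the result modulo $\prod_{h\in H}(x_i-h)$. The reduction preserves the values on $H^t$ and the degree bounds in the other variables, so the exact execution ends with the desired codeword.

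Give all instructions the weight $\Lambda q^{-t}$ and consider a run with $\Delta\le1$. The deviations sum to at most $q^t/\Lambda$, so at most $8q^t/\Lambda$ blocks are broken. Call a symbol \emph{wrong} if one of its bits is more than $\frac14$ away from the exact execution.

Let $A_0$ be the set of positions where an input symbol is wrong. Its density is at most $16\eta$. Let $B_0$ be the set of positions whose block in pass $0$ is broken. For $i\ge1$, let $A_i$ be the union of the lines in direction $i$ that have more than $q/8$ points in $A_{i-1}$. Let $B_i$ be the union of the lines in direction $i$ that have more than $q/8$ points in $B_{i-1}$ or whose block is broken. By Lemma \ref{lem:block} and induction, the wrong symbols after pass $i$ lie in $A_i\cup B_i$, because any other line has at most $q/4$ wrong inputs.

By Markov's inequality, $A_t$ has density at most $8^t\cdot16\eta<1$, and $B_t$ has density at most $8^{t+1}q/\Lambda$. By induction, membership in $A_i$ does not depend on the first $i$ coordinates. Hence $A_t$ is empty. Outside $B_t$, the error of an output bit equals its deviation. The output is therefore within $(1+8^{t+1}q\log q)/\Lambda$ of the desired codeword, which is at most $\zeta/q$ for some $\Lambda=k^{O(1)}$. There are $k^{O(1)}q^t$ instructions, each with $w_gc_g\le k^{O(1)}q^{-t}$, so the price is $k^{O(1)}q^{t/3}=k^{t/3+O(1)}$.

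\emph{Other operations.} A fixed codeword is produced by constant instructions with the same weights. Translating a message by $e\in H^t$ translates its codeword, which only renames variables. A bundle of dimension $t-1$ is regarded as one of dimension $t$ by repeating it along the last axis, and this preserves distances. Conversely, restricting a codeword to $x_t=0$ encodes the restricted message, and multiplies distances by at most $q$.

\emph{Circuits.} It remains to express $K$ by $k^{O(1)}$ of these operations. Raising each input to the power $q-1$ makes it Boolean. For a fixed Boolean mask $M$ that is invariant under translation by $e$, the map $u\mapsto u+M\cdot(u+u(\cdot+e))$ exchanges the selected pairs. Since $H^t$ is an $\F_2$-vector space, any fixed permutation of a message takes $O(\log S)$ operations.

Insert binary trees so that $K$ has fan-out at most two. It then has at most $k^t$ nodes and depth $O(k\log S)$. Assign its nodes to distinct points of $H^t$, and move the inputs into place by masked permutations. The map from a gate to its left operand is at most two-to-one, so the array of left operands is a sum of two masked permutations of the array of node values. The same holds for right operands. Since NAND is $1+yy'$ in characteristic two, updating all gates at once takes $O(\log S)$ operations. Repeat this as many times as the depth, and move the output into place by a last masked permutation.
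\end{proof}

\subsection{Checking a result}

A failed call may return a bundle that is far from every codeword, and Lemma \ref{lem:shallow} says nothing about such inputs. We detect them with a weak form of the local testability of product codes \cite{bensasson2006,viderman2015}, which we prove for completeness. Lines, hyperplanes and flats are always parallel to the axes.

\begin{lem}\label{lem:test}
Let $y:\F^t\to\F$, and call a line \emph{bad} if the restriction of $y$ to it does not have degree less than $k$. If the bad lines cover a fraction $\varepsilon$ of $\F^t$, then $y$ differs from some codeword on at most a fraction $2^{t(t+3)}\varepsilon$ of the positions.
\end{lem}

\begin{proof}
Let $E$ be the union of the bad lines and $\vartheta=2^{-t-2}$. Call a flat of dimension $s\in\{0,\dots,t\}$ \emph{heavy} if $E$ has density at least $\vartheta^s$ in it, and let $U$ be the set of points that lie in no heavy flat. Markov's inequality, applied to each of the $2^t$ sets of directions, shows that the complement of $U$ has density at most $2^t\vartheta^{-t}\varepsilon=2^{t(t+3)}\varepsilon$.

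Let $\lambda$ be the line in direction $i$ through some $x\in U$. It is not bad, because $x\notin E$. Each point of $\lambda\setminus U$ lies in a heavy flat with a set of directions $J\not\ni i$. For fixed $J$, at most a fraction $\vartheta$ of the points of $\lambda$ do so, because the flat through $x$ with directions $J\cup\{i\}$ is not heavy. Summing over $J$ gives:
\begin{center}
$(*)$\quad every line that meets $U$ is not bad and has at least $3q/4$ points in $U$.
\end{center}
This property is inherited by every flat. We show by induction on $t$ that if a nonempty $U$ satisfies $(*)$, then exactly one codeword agrees with $y$ on $U$. The case $t=1$ is immediate.

For $t\ge2$, let $I_i$ be the set of $a$ such that the hyperplane $\{x_i=a\}$ meets $U$. By $(*)$ we have $|I_i|\ge3q/4\ge k$. For $a\in I_i$, let $y_{i,a}$ be the unique codeword on this hyperplane given by induction. A codeword is determined by $k$ parallel hyperplanes, which proves uniqueness.

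We claim that $y_{1,a}$ and $y_{2,b}$ agree on $\{x_1=a,x_2=b\}$ for all $a\in I_1$ and $b\in I_2$. If $t=2$, both are restrictions of $y$. If $t\ge3$, then by $(*)$ there are at least $q/2$ values $c$ for which both $\{x_1=a,x_3=c\}$ and $\{x_2=b,x_3=c\}$ meet $U$. By uniqueness, $y_{3,c}$ agrees with $y_{1,a}$ on the first flat and with $y_{2,b}$ on the second. So $y_{1,a}$ and $y_{2,b}$ agree for at least $q/2\ge k$ values of $x_3$, and hence for all.

Interpolate in $x_1$ through $k$ of the $y_{1,a}$. By the claim, the resulting codeword agrees with each $y_{2,b}$ for $k$ values of $x_1$, and hence on all of $\{x_2=b\}$. These hyperplanes cover $U$.
\end{proof}

An \emph{instance} $u$ of level $j$ is a list of $k^j$ NAND gates, in which each operand is a constant bit or the index of an earlier gate. It is written with $O(k^j\log S)$ bits. Let $\val(u)\in\{0,1\}^{k^j}$ list the values of all its gates. Both strings are held in bundles of dimension $j+1$. For $z\in\{0,1\}^{k^j}$, let $\mathrm{step}(u,z)$ be the result of recomputing every gate from the operand values in $z$. By induction over the gates, $\val(u)$ is the only solution of $z=\mathrm{step}(u,z)$.

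A circuit of size $k^j\log^{O(1)}S$ and depth $\log^{O(1)}S$ can look up $O(k^j)$ addresses in a table of $k^j$ bits. It sorts the requests and the table entries together by address \cite{batcher1968}, copies each entry to the requests that follow it by a prefix scan, and sorts back. In particular, Lemma \ref{lem:shallow} applies to $\mathrm{step}$ with $t=j+1$.

\begin{lem}\label{lem:check}
For $0\le j\le m$ there is a module of price $k^{j/3+O(1)}$, with input bundles $U,Z$ and a single output variable $v$, with the following property. If $\Delta\le1$ and $U$ is within $2\eta$ of $\Enc(u)$ for an instance $u$ of level $j$, then
\[
\|Z-\Enc(\val(u))\|\le\zeta\ \Longrightarrow\ v\ge\tfrac34,
\qquad\quad
v>\tfrac14\ \Longrightarrow\ \|Z-\Enc(\val(u))\|\le\eta .
\]
\end{lem}

\begin{proof}
Let $t=j+1$, and let $Z'$ be the output of the module for $\mathrm{step}$ applied to $(U,Z)$. For each line $\lambda$ of $Z$, add a block whose output $\chi_\lambda$ indicates that the line is bad. Its instructions have weight $8/(\zeta q^{t-1})$. Then at most $\zeta q^{t-1}$ of these blocks are broken, and their deviations sum to at most $\zeta q^{t-1}$. Put
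\[
T=\|Z-Z'\|+\|\min\{Z,1-Z\}\|+q^{1-t}\sum_\lambda\chi_\lambda\ \le\ T_*:=2\log q+t .
\]
One instruction computes $T/T_*$, and a second one computes $v\leftarrow[1-T/\tau]$ from it. Both have weight $8T_*/\tau$, so $v$ is within $\frac18$ of $[1-T/\tau]$. The price is $k^{j/3+O(1)}$.

Suppose that $v>\frac14$, so that $T<\tau$. Let $y$ be a Boolean word nearest to $Z$, so $\|Z-y\|<\tau$. Each bad line $\lambda$ of $y$ has a broken block, or contains a bit of $Z$ in $(\frac14,\frac34)$, or has $\chi_\lambda\ge\frac78$. The bad lines therefore cover at most a fraction $\zeta+4tq\tau+\frac87\tau$ of $\F^t$. By Lemma \ref{lem:test} and $\zeta\le\tau$, there is a message $z$ with $\|Z-\Enc(z)\|\le k^{O(1)}\tau$. The exponent does not depend on $c_1$ or $c_2$, and we choose $c_1$ so that this distance is at most $\eta$.

Lemma \ref{lem:shallow} now shows that $Z'$ is within $\zeta$ of $\Enc(\mathrm{step}(u,z))$, where nonzero symbols of $z$ are read as $1$. The two codewords are within $\eta+\tau+\zeta<(7/8)^t$ of each other, so they are equal. Thus $z$ is a padded Boolean string fixed by $\mathrm{step}$, which means $z=\val(u)$.

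Suppose instead that $Z$ is within $\zeta$ of $\Enc(\val(u))$. The first two terms of $T$ are at most $2\zeta$ and $\zeta$. At most $4t\zeta q^t$ lines contain a bit that is off by more than $\frac14$. On any other line with an unbroken block, $\chi_\lambda$ equals its deviation. Hence $T\le(4tq+5)\zeta$. We choose $c_2$ so that this is at most $\tau/8$, and then $v\ge\frac34$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:construct}}

\begin{lem}\label{lem:eval}
For $0\le j\le m$ there is a module $\Eval_j$ of price $k^{j/3+O(1)}$ that computes $\val$ on instances of level $j$.
\end{lem}

\begin{proof}
For $j=0$ use Lemma \ref{lem:shallow}. For $j\ge1$, cut the instance $u$ into $k$ consecutive pieces. Let $u_i$ be piece $i$, with references to earlier pieces replaced by their values and the remaining indices shifted. It is an instance of level $j-1$. It is obtained from $u$ and $\val(u_1),\dots,\val(u_{i-1})$ by table lookup, so Lemma \ref{lem:shallow} gives a module $\mathsf{Gather}_i$ that computes it.

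We switch between bundles coordinatewise, with the instruction
\[
\mux(s;y_0,y_1)=\sigma(1-s)-\sigma(1-s-y_0)+\sigma(s)-\sigma(s-y_1).
\]
For $y_0,y_1\in[0,1]$ it equals $y_0$ if $s\le0$, it equals $y_1$ if $s\ge1$, and it equals $\min\{1-s,y_0\}+\min\{s,y_1\}$ in between. So it takes values in $[0,1]$, and for every bit $c$,
\begin{equation}\label{eq:mux}
|\mux(s;y_0,y_1)-c|\le|y_0-c|+|y_1-c| .
\end{equation}

Let $U$ be the input bundle. The module keeps bundles $Z_1,\dots,Z_k$ of dimension $j$, initialized by constant instructions of weight zero. It performs $2k$ rounds of the following steps, always writing to fresh variables.
\begin{enumerate}
\item For each $i$, set $U_i\leftarrow\mathsf{Gather}_i(U,Z_1,\dots,Z_{i-1})$.
\item For each $i$, compute $v_i$ from $(U_i,Z_i)$ by Lemma \ref{lem:check}.
\item Set $X_k=U_k$, and $X_i\leftarrow\mux(4v_i-2;U_i,X_{i+1})$ for $i=k-1,\dots,1$.
\item Set $Y\leftarrow\Eval_{j-1}(X_1)$.
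\item For each $i$, compute $\mux(4v_i-1;Y,Z_i)$ and pass it through the module of Lemma \ref{lem:shallow} for the identity map on strings of length $k^{j-1}$. The result is the new $Z_i$.
\end{enumerate}
A last module concatenates the strings in $Z_1,\dots,Z_k$. The $\mux$ instructions have weight $q^{-j}/\zeta$. The weights of the calls in step 4 are divided by $k$, and all other modules keep their weights. The price satisfies \eqref{eq:rec}, so $P_j\le2^{j+1}k^{j/3+O(1)}=k^{j/3+O(1)}$.

Consider a run with $\Delta\le1$ in which $U$ is within $2\eta$ of $\Enc(u)$. Every module outside step 4 has defect at most $1$, and the deviations of all the $\mux$ instructions have total norm at most $\zeta$. Call a round \emph{good} if its call has defect at most $1$ for the original weights. These defects sum to at most $k$, so at least $k$ rounds are good.

Say that $Z_i$ is \emph{finished} if it is within $\zeta$ of $\Enc(\val(u_i))$. Suppose that $Z_1,\dots,Z_a$ are finished at the start of a round. Then $U_i$ is within $\zeta$ of $\Enc(u_i)$ for all $i\le\min\{a+1,k\}$. For $i\le a$ we have $v_i\ge\frac34$, so step 5 selects $Z_i$, and it stays finished whatever the call returns.

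Suppose in addition that the round is good and that $i=a+1\le k$. There are two cases.
\begin{itemize}
\item If $v_i\ge\frac12$, then $Z_i$ is within $\eta$ of $\Enc(\val(u_i))$, and step 5 selects it.
\item If $v_i<\frac12$, then step 3 selects $U_i$, because the earlier scores are at least $\frac34$. So $X_1$ is within $2\zeta$ of $\Enc(u_i)$, and $Y$ is within $\zeta$ of $\Enc(\val(u_i))$. If $v_i\le\frac14$, step 5 selects $Y$. Otherwise $Z_i$ is within $\eta$ of the same codeword, and \eqref{eq:mux} applies.
\end{itemize}
In every case the input of the identity module is within $\eta+2\zeta\le2\eta$ of $\Enc(\val(u_i))$, so the new $Z_i$ is finished. After $k$ good rounds all the $Z_i$ are finished, and the output is within $\zeta$ of $\Enc(\val(u))$.
\end{proof}

Theorem \ref{thm:construct} follows from Lemma \ref{lem:resnet} and the next statement.

\begin{prop}\label{prop:program}
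If $\beta$ has a circuit of size $S$ on $n$ bits, then $G_\beta$ is computed by a program of load $n^{O(1)}S^{1/3}\,2^{O(\log^{2/3}S)}$.
\end{prop}

\begin{proof}
Pad the circuit to $k^m$ gates and let $t=m+1$. Substituting a Boolean input $\bar b$ gives an instance $u(\bar b)$ of level $m$, each bit of which is a constant or a bit of $\bar b$. Encoding is $\F_2$-linear, so each symbol of $\Enc(u(\bar b))$ is computed from $\bar b$ by a circuit of size $O(n\log q)$. Use one block per symbol, with the weight $\Lambda q^{-t}$ of Lemma \ref{lem:shallow}. If $\iota(b)\le\frac18$, then $\bar b$ is the only rounding of $b$. If also $\Delta\le1$, the resulting bundle is within $(1+8\log q)/\Lambda\le\zeta$ of $\Enc(u(\bar b))$.

Apply $\Eval_m$, and then a module that keeps only the value of the output gate. The final bundle $Z$ is within $\zeta$ of a codeword, which is zero if $\beta(\bar b)=0$ and has norm at least $(7/8)^t\ge3\eta$ otherwise. Hence $\phi_o=[\|Z\|/\eta-1]$ equals $\beta(\bar b)$. This is one instruction of cost $k^{O(1)}$, because the norm is linear on nonnegative arrays. The total price is $n^{O(1)}k^{m/3+O(1)}\le n^{O(1)}S^{1/3}k^{O(1)}$, and Lemma \ref{lem:audit} concludes.
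\end{proof}

\subsection{Proof of Theorem \ref{thm:prune}}

We sparsify the layers one after another. In each layer we use a multilevel Monte Carlo estimator \cite{giles2008}, as is done for sums of functions in \cite{jacot2025} and for the steps of a discretized flow in \cite{jacot2026}.

Fix admissible bounds with $R:=(\sum_\ell r_\ell^{2/3})^{3/2}\le R(\theta)+\epsilon$. It suffices to reach an error $O(\epsilon)$. Since $|f_\theta|\le r_{L+1}\le R$, we may assume $R>\epsilon$. Put $\epsilon_\ell=\epsilon(r_\ell/R)^{2/3}$, and call $\ell$ \emph{retained} if $r_\ell>\epsilon_\ell$. Then
\begin{equation}\label{eq:budget}
\sum_\ell\epsilon_\ell=\epsilon,\qquad\sum_{\ell\text{ retained}}\Big(\frac{r_\ell}{\epsilon_\ell}\Big)^2\le\frac{R^2}{\epsilon^2},\qquad\frac{\epsilon}{R}\,r_\ell\le\epsilon_\ell .
\end{equation}
We use Maurey's argument \cite{pisier1981} in the following form. If $X$ is a random map from $\mathcal X$ to a Euclidean unit ball, then it has $N$ realizations whose average is within $O(\sqrt{n/N})$ of $\E X$ at every point. This follows from McDiarmid's inequality and a union bound over the at most $2^n$ points.

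\emph{Sampling one layer.} Let $F_\ell(\alpha)=W_\ell\sigma(V_\ell\alpha)$, so that $\|D_\ell F_\ell\|_2\le r_\ell$ on $\mathcal B_{\ell-1}$. Suppose that the circuit has produced states $\hat\alpha_{\ell-1}(x)\in\mathcal B_{\ell-1}$. We construct an increment $u_\ell(x)$ with
\begin{equation}\label{eq:sample}
\|D_\ell(u_\ell-F_\ell(\hat\alpha_{\ell-1}))\|_2=O(\epsilon_\ell)\qquad\text{on }\mathcal X .
\end{equation}
If $\ell$ is not retained, take $u_\ell=0$. Otherwise let $v_j$ be row $j$ of $V_\ell$, and let $h_j=\sigma(v_j\hat\alpha_{\ell-1})/\|v_jC_{\ell-1}\|_1\in[0,1]$, omitting neurons whose denominator is zero. Then
\[
D_\ell F_\ell(\hat\alpha_{\ell-1})=r_\ell\,\E\big[\operatorname{sign}(W_{\ell,ij})\,e_i\,h_j\big],
\]
where $(i,j)$ has probability $D_{\ell,i}|W_{\ell,ij}|\,\|v_jC_{\ell-1}\|_1/r_\ell$.

Each $h_j$ is the ReLU of a convex combination of the numbers $\pm\hat\alpha_{\ell-1,i'}/C_{\ell-1,i'}\in[-1,1]$. For $s\ge1$ it therefore has an approximation $h_j^s$ that uses $O(n4^s)$ terms and has error at most $2^{-s}$ on $\mathcal X$. Let $h_j^0=0$ and $s_*=\lceil\log(r_\ell/\epsilon_\ell)\rceil$, and replace $h_j$ by $\sum_{s=1}^{s_*}(h_j^s-h_j^{s-1})$. The term of level $s$ is bounded by $3\cdot2^{-s}$, so an average over $ns_*^24^{s_*-s}$ pairs $(i,j)$ approximates its expectation within $O(2^{-s_*}/s_*)$. Summing over $s$ gives \eqref{eq:sample}, with $O(n^2s_*^34^{s_*})$ terms in total.

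The input layer is treated in the same way, with $C_{-1}=0$, a zero previous state, and $h_j=x_j$. The output layer is a single average, which we approximate within $O(\epsilon_{L+1})$. By \eqref{eq:budget}, the number of terms over all layers is $\rho^2(n+\log\rho)^{O(1)}$.

\emph{Arithmetic.} The circuit approximates the update $\hat\alpha_\ell=\Pi_\ell(\hat\alpha_{\ell-1}+u_\ell)$, where $\Pi_\ell$ clamps to $\mathcal B_\ell$. Consecutive clamps merge into one, which is applied when the coordinate is next read. So coordinates that are not sampled as outputs of a layer need no gates in that layer.

For a sampled coordinate, we compute $u_{\ell,i}$ in units of $r_\ell/D_{\ell,i}$. We then compute and store the new value in units of $M_{\ell,i}=\max\{C_{\ell-1,i},C_{\ell,i}\}$. This needs only additions, ReLUs, and multiplications by a fixed real number followed by a clamp to a subinterval of $[-2,2]$. With $p$ bits of precision each takes $p^{O(1)}$ gates, since a multiplier above $2^{p+1}$ can be lowered to that value. For some $p=O(\log(n\rho))$, the computed $u_\ell$ still satisfies \eqref{eq:sample}, and each sampled coordinate is updated with error at most $(\epsilon/R)^3M_{\ell,i}$.

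\emph{Accumulated error.} Let $\xi_\ell$ be $(\epsilon/R)^3$ times the number of retained layers up to $\ell$. By \eqref{eq:budget}, $\xi_\ell\le\epsilon/R$. For the analysis we construct states $\tilde\alpha_\ell\in\mathcal B_\ell$ with $|\tilde\alpha_{\ell,i}-\hat\alpha_{\ell,i}|\le\xi_\ell C_{\ell,i}$.

Given $\tilde\alpha_{\ell-1}$, the point $\alpha^*=\tilde\alpha_{\ell-1}+F_\ell(\tilde\alpha_{\ell-1})$ lies in $\mathcal B_\ell$ by Assumption \ref{ass}(i). For $\ell=0$ we take $\alpha^*=W_{in}x$. Let $\alpha'=\Pi_\ell(\tilde\alpha_{\ell-1}+u_\ell)$. Clamping does not increase the distance to $\alpha^*$ in any coordinate, so
\[
\|D_\ell(\alpha'-\alpha^*)\|_2\le O(\epsilon_\ell)+\xi_{\ell-1}r_\ell=O(\epsilon_\ell).
\]
Moreover $|\alpha_i'-\hat\alpha_{\ell,i}|\le\xi_\ell M_{\ell,i}$. We obtain $\tilde\alpha_\ell$ by moving each $\alpha_i'$ towards $\hat\alpha_{\ell,i}$ by at most $\xi_\ell\,\sigma(C_{\ell-1,i}-C_{\ell,i})$. Applying (i) to the positive corner $\alpha^+$ of $\mathcal B_{\ell-1}$ shows that $\sigma(C_{\ell-1,i}-C_{\ell,i})\le|F_{\ell,i}(\alpha^+)|$. So this move has $D_\ell$-weighted norm at most $\xi_\ell r_\ell\le\epsilon_\ell$.

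Since $f_{>\ell-1}(\tilde\alpha_{\ell-1})=f_{>\ell}(\alpha^*)$, condition (ii) gives
\[
|f_{>\ell}(\tilde\alpha_\ell)-f_{>\ell-1}(\tilde\alpha_{\ell-1})|=O(\epsilon_\ell),
\]
where the second term is $f_\theta(x)$ for $\ell=0$. Finally $|W_{out}(\hat\alpha_L-\tilde\alpha_L)|\le\xi_Lr_{L+1}\le\epsilon_{L+1}$. By \eqref{eq:budget} the errors sum to $O(\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:real}}

\emph{Part (b).} Every ResNet satisfies $|f_\theta(x)-f_\theta(x')|\le\|D_0W_{in}(x-x')\|_2\le r_0\|x-x'\|_\infty$, so it is $R(\theta)$-Lipschitz. Hence
\[
|f(x)-f(x')|\le2\epsilon+K\epsilon^{1-\omega}\|x-x'\|_\infty ,
\]
and the choice $\epsilon=\frac14\|x-x'\|_\infty^{1/\omega}$ gives the H\"older bound. Truncating $x$ to $n=O(\log(1/\epsilon))$ bits then changes $f$ by at most $\epsilon/3$. Apply Theorem \ref{thm:prune} on this grid, with accuracy $\epsilon/3$, to a ResNet within $\epsilon/3$ of $f$. Here $\rho=O(\epsilon^{-\omega})$.

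\emph{Part (a).} As in \cite{jacot2025}, we combine the circuits of all accuracies into one network. For $l\ge2$ let $M_l=2^{\lceil\omega l\rceil}$. Evaluate the circuit of accuracy $2^{-l}$ on the grid of mesh $1/M_l$, round to multiples of $2^{-l}$, and let $f_l$ be the piecewise multilinear interpolant of these values. Put $f_1=0$. By H\"older continuity, $\|f_l-f\|_\infty=O(2^{-l})$.

The grids are nested, so $f_l-f_{l-1}$ is the interpolant of its own values on grid $l$. These values are of order $2^{-l}$ and have $O(l)$ binary digits. They are computed from the grid point by $2^d+1$ circuit evaluations and some arithmetic, in size $O(2^{2\omega l})$. Expand their positive and negative parts in binary, and split the grid according to residues modulo $4$. This writes $f_l-f_{l-1}$ as a linear combination of $O(l)$ functions
\[
\Psi(x)=\sum_{\nu\equiv\nu^0\ (\mathrm{mod}\ 4)}\beta(\nu)\prod_{i=1}^d\sigma\big(1-|Mx_i-\nu_i|\big),\qquad M=M_l,\quad\nu^0\in\{0,1,2,3\}^d,
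\]
with coefficients of total absolute value $O(2^{-l})$. Each $\beta$ is Boolean, vanishes outside the grid, and has a circuit of size $O(2^{2\omega l})$.

We compute $\Psi$ by iterating the tent map \cite{telgarsky2016}. Fix a coordinate $i$, let $2^B=2M$, and put
\[
y=\frac{Mx_i-\nu^0_i+6}{4}\in[0,2^B],\qquad y_0=2^{-B}y,\qquad y_{s+1}=1-|2y_s-1| .
\]
The only index in the residue class that can contribute to $\Psi(x)$ is $\nu_i=\nu_i^0+4\lfloor y\rfloor-4$. It satisfies
\[
|Mx_i-\nu_i|=4\,\big|y-\lfloor y\rfloor-\tfrac12\big|=2\,|2y_B-1| .
\]
Its factor in $\Psi$ is therefore $\sigma(1-2|2y_B-1|)$, which is one instruction of cost $O(1)$. When this factor is nonzero, $y$ is at distance at least $\frac14$ from the integers, and so $|y_s-\frac12|\ge2^{s-B-2}$ for $s<B$. In that case the numbers
\[
\big[2^{B-s+1}(y_s-\tfrac12)+\tfrac12\big],\qquad s=0,\dots,B-1,
\]
are exactly the bits of the Gray code of $\lfloor y\rfloor$. Regard $\beta$ as a function of these $dB=O(l)$ bits, which adds $O(l)$ gates, and feed them to the program of Proposition \ref{prop:program}.

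It remains to multiply the result by the $d$ factors. Let $p$ be a piecewise linear interpolant of the square function on $[0,1]$, extended linearly. Then $p(\frac{a+a'}2)-p(\frac{|a-a'|}2)$ is an instruction with values in $[0,1]$ that approximates $aa'$ as closely as we wish. Its cost and Lipschitz constant are $O(1)$, whatever the number of knots.

In this program, the final multiplications change the sensitivities inside the program for $G_\beta$ by a factor $O(1)$. Each Gray bit has cost $O(M)$ and sensitivity $O(1)$. Each Gray bit and each factor is $O(M)$-Lipschitz in $x_i$ and in every $y_s$, so these variables have sensitivity $O(lM)$, and their cost is $O(1)$. The load of the program for $\Psi$ is therefore at most
\[
l^{O(1)}\Big(M_l^{2/3}+2^{2\omega l/3}\,2^{O(l^{2/3})}\Big)=2^{2\omega l/3}\,2^{O(l^{2/3})}.
\]

Take $l_*=\log(1/\epsilon)+O(1)$ with $\|f_{l_*}-f\|_\infty\le\epsilon/2$, and make the multiplications accurate enough to add an error of at most $\epsilon/2$. Let $A\ge1$ be a constant that bounds the total absolute value of all coefficients. Concatenate the programs, and end with one affine instruction that computes the approximation of $\frac12+f_{l_*}/(2A)$. The sensitivities at level $l$ are multiplied by $O(2^{-l})$, so the total load is
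\[
Q\le\sum_{l\le l_*}2^{2(\omega-1)l/3}\,2^{O(l^{2/3})}\le\epsilon^{2(1-\omega)/3}\,2^{O(\log^{2/3}(1/\epsilon))}.
\]
Lemma \ref{lem:resnet} now gives (a).

Applying (a) to every $\omega>\max\{\gamma(f)/2,1/\kappa(f)\}$, and (b) to every $\omega>\omega(f)$, gives the formula for $\omega(f)$. \qed

\end{document}
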